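# One fitted model for the whole Pareto manifold: what does it cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to learn a Pareto set is to estimate the parameters of the objectives once, and then to solve every trade-off on the fitted objectives. We ask whether some first stage makes this procedure minimax optimal at all trade-offs simultaneously. For $K$ linear regression objectives with $s$-sparse ground truths, we measure a procedure by its worst ratio of squared error to minimax squared error along the Pareto set. Up to logarithmic factors, the best two-stage estimator has ratio $1+(K/s^2)^{1/3}$, while fitting the objectives separately gives $\sqrt K$. The lower bound applies to every estimator that returns the Pareto set of well-conditioned surrogate objectives. At $K\approx s^2$, where the statistical loss disappears, the best ratio in polynomial time is $K^{1/4+o(1)}$ under the planted clique hypothesis.

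## 1 INTRODUCTION

A predictor that serves many populations, such as hospitals or user groups, has one risk per population, and these risks rarely share a minimizer. *Multi-objective learning* therefore aims at the Pareto set, whose points minimize weighted sums $\sum_k\lambda_k\mathcal L_k$ of the risks. The weights are often chosen after training, and different users choose different weights.

Wegel, Kovačević, Ţifrea and Yang (2025a) proposed a two-stage framework for this task in high dimensions. The first stage estimates the parameters of the objectives, and the second minimizes the weighted sum of the fitted objectives. This exploits sparse parameters even when the Pareto points are dense. They prove minimax optimality when one weighted estimation error dominates the sum of all the others. That condition fails when many comparable objectives share the weight.

The framework leaves the first stage completely free. Its only commitment is that this stage does not see the weights. For one prescribed weight vector the commitment costs nothing, since the first stage can be tailored to it. But the purpose of the framework is to deliver the whole Pareto set, which raises the following question:

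> *Can the Pareto set of a single fitted model be minimax optimal at every trade-off?*

We answer it for sparse linear regression. Our contributions are as follows.

- We show that fitting the objectives separately loses a factor $\sqrt K$, and we construct a joint first stage that does better, although the objectives need not be related (Section 3).
- We determine the smallest possible loss, which is $1+(K/s^2)^{1/3}$ up to logarithms (Sections 4.1–4.3). Thus one fitted model suffices for up to about $s^2$ objectives, and no further.
- We show that at this threshold, avoiding a loss of $K^{1/4}$ is as hard as detecting a planted clique (Section 4.4).

## 2 SETTING AND NOTATION

We write $\|\cdot\|$ for the Euclidean and operator norms and $\Delta^K$ for the simplex. Fix $\gamma\ge1$. The symbols $\lesssim,\gtrsim$ hide constants that depend only on $\gamma$. Throughout,
$$K\ge2,\qquad s\geq 1,\qquad d\ge s\lceil\sqrt K\rceil,\qquad L=\log(Kd),\qquad \varepsilon^2=\sigma^2/n .$$
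Our main model is Example 3 of Wegel et al. (2025a), with general $K$ and $s$. Section 4.3 treats random designs with $n\ll d$.

**Example 1 (Fixed design).** For $k\in[K]$ we observe $X_k\in\mathbb R^{n\times d}$ and $y^k=X_k\beta_k+\xi^k$. Here $\|\beta_k\|_0\le s$, the noise vectors $\xi^k\sim\mathcal N(0,\sigma^2I_n)$ are independent, and $\Sigma_k=X_k^\top X_k/n$ satisfies $\gamma^{-1}I\preceq\Sigma_k\preceq\gamma I$. The values $s,\sigma$ are known. The objectives are $\mathcal L_k(\vartheta)=\|\Sigma_k^{1/2}(\vartheta-\beta_k)\|^2$.

With $\Sigma_\lambda=\sum_k\lambda_k\Sigma_k$, the Pareto set consists of the points
$$\vartheta_\lambda=\Sigma_\lambda^{-1}\sum_k\lambda_k\Sigma_k\beta_k,\qquad\lambda\in\Delta^K .$$
When $\lambda$ is uniform on a nonempty set $S\subset[K]$, we use the subscript $S$ in place of $\lambda$. We call the points $\vartheta_{\{k\}}=\beta_k$ the *corners*.

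### 2.1 Two-stage and coherent estimators

An estimator is a possibly randomized family $\widehat\vartheta=(\widehat\vartheta_\lambda)_{\lambda\in\Delta^K}$.

**Definition 1** (Wegel et al., 2025a). An estimator is *two-stage* if there are estimates $\widehat\beta_1,\dots,\widehat\beta_K\in\mathbb R^d$, computed from all the data in any way, such that
$$\widehat\vartheta_\lambda=\Sigma_\lambda^{-1}\sum_k\lambda_k\Sigma_k\widehat\beta_k\qquad\text{for all }\lambda\in\Delta^K .$$

Our lower bound covers a larger class.

**Definition 2.** An estimator is *$\kappa$-coherent* if there are data-dependent functions $\widehat{\mathcal L}_1,\dots,\widehat{\mathcal L}_K$, each $1$-strongly convex with $\kappa$-Lipschitz gradient, such that $\widehat\vartheta_\lambda$ minimizes $\sum_k\lambda_k\widehat{\mathcal L}_k$ for all $\lambda$.

After a common rescaling of the fitted objectives, two-stage estimators are $\gamma^2$-coherent. Coherent estimators may also use other covariance matrices, smooth penalties, or non-quadratic objectives.

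### 2.2 The price of an estimator

Following Wegel et al. (2025a), we compare with the minimax error at each $\lambda$ separately. We use squared error:
$$R_\lambda(\widehat\vartheta)=\sup_{(X_k,\beta_k)_k}\mathbb E\|\widehat\vartheta_\lambda-\vartheta_\lambda\|^2,\qquad \mathfrak M_\lambda=\inf_{\widehat\vartheta}R_\lambda(\widehat\vartheta),\qquad \operatorname{price}(\widehat\vartheta)=\sup_{\lambda\in\Delta^K}\frac{R_\lambda(\widehat\vartheta)}{\mathfrak M_\lambda}.$$
Squared error and excess scalarized loss agree up to a factor $\gamma$. Since the rates below scale as $1/n$, the price can be read as a factor in the number of labels.

To evaluate it we need a yardstick for $\mathfrak M_\lambda$. Let $\lambda_{(1)}\ge\dots\ge\lambda_{(K)}$ be the sorted weights, and put $w(\lambda)=\max_m m^{3/4}\lambda_{(m)}$.

**Proposition 1.** *For all $\lambda\in\Delta^K$ and all nonempty $S\subset[K]$,*
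$$\mathfrak M_\lambda\gtrsim\varepsilon^2s\,w(\lambda)^2,\qquad \mathfrak M_S\lesssim\frac{\varepsilon^2sL}{\sqrt{|S|}} .$$
*The upper bound is attained by a linear program that depends on $S$.*

The proof is in Appendix B.1. Uniform weights on $S$ have $w(\lambda)^2=|S|^{-1/2}$, so the two bounds match there up to the factor $L$.

## 3 TWO FIRST STAGES

### 3.1 Naive approach: separate estimation

Call a first stage *separate* if each $\widehat\beta_k$ uses no responses other than $y^k$. The Lasso-based estimators of Wegel et al. (2025a) are of this kind. So is *thresholding*, which keeps the $s$ entries of largest magnitude of the least-squares estimate $z_k=\Sigma_k^{-1}X_k^\top y^k/n$.

**Proposition 2 (Insufficiency of separate estimation).** *Every two-stage estimator with a separate first stage has price $\gtrsim\sqrt K/L$. Thresholding has price $\lesssim L\sqrt K$.*

See Appendix B.2 for the proof. Accuracy at a corner forces shrinkage, and the resulting biases can point in the same direction. Averaging over objectives then does not reduce them.

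### 3.2 A joint first stage

Let $\widetilde\beta_k$ be sparse pilot estimates, and let $V$ be the matrix with columns $v_k=\Sigma_k(\beta_k-\widetilde\beta_k)$. The pilot misses $\vartheta_\lambda$ by $\Sigma_\lambda^{-1}V\lambda$. For spread-out weights, this error can be large only along the leading singular directions of $V$. We estimate these directions and remove the bias along them only.

Adding and subtracting Gaussian noise turns $z_k$ into six independent unbiased estimates $z_k^{(1)},\dots,z_k^{(6)}$ of $\beta_k$ (Appendix A). Let $\mathcal U_m$ be the set of unit vectors in the span of at most $2s\lceil\sqrt m\rceil$ columns of $[\Sigma_1,\dots,\Sigma_K]$, and let $t_m^2=(s\sqrt m+m)L$. For $x=(x_1,\dots,x_K)$ define the norms
$$\|x\|_{\rm sep}=\max_k\frac{\|x_k\|_\infty}{\sqrt L},\qquad \|x\|_{\rm joint}=\|x\|_{\rm sep}\vee\max_{S\neq\emptyset,\ u\in\mathcal U_{|S|}}\frac{|\langle u,\sum_{k\in S}\Sigma_kx_k\rangle|}{\sqrt{|S|}\;t_{|S|}} .$$

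**Definition 3.** Let $D=\lceil\min\{(sK)^{1/3},\sqrt K\}\rceil$. The joint first stage has four steps.

1. **Pilot.** Let $\widetilde\beta$ be a tuple of $s$-sparse vectors closest to $z^{(1)}$. The *joint pilot* uses $\|\cdot\|_{\rm joint}$. The *thresholding pilot* thresholds each $z_k^{(1)}$, which gives a closest tuple in $\|\cdot\|_{\rm sep}$. Put $x_k^{(i)}=z_k^{(i)}-\widetilde\beta_k$.
2. **Screening.** With $\odot$ the entrywise product, let $\Pi$ project onto the top $sD$ eigenvectors of
$$\widehat Q=\sum_k\Sigma_k\operatorname{diag}\big(x_k^{(2)}\odot x_k^{(3)}\big)\Sigma_k .$$
3. **Principal directions.** Let $\widehat\Gamma$ be the symmetric part of $\sum_k\Pi\Sigma_kx_k^{(4)}(\Pi\Sigma_kx_k^{(5)})^\top$, viewed as an operator on the range of $\Pi$. Let $P$ project onto its top $D$ eigenvectors.
4. **Partial debiasing.** Return $\widehat\beta_k=\widetilde\beta_k+\Sigma_k^{-1}P\,\Sigma_kx_k^{(6)}$.

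Everything except the joint pilot runs in polynomial time.

## 4 THEORETICAL GUARANTEES

We first bound the price of this estimator and show that no coherent estimator does substantially better. We then turn to random designs and to computation.

### 4.1 Main results

**Theorem 1.** *With the joint pilot, the two-stage estimator from Definition 3 satisfies, for all $\lambda\in\Delta^K$,*
$$R_\lambda(\widehat\vartheta)\lesssim\varepsilon^2L^4\big(s+(sK)^{1/3}\big)w(\lambda)^2 .$$
*Hence its price is $\lesssim L^4\big(1+(K/s^2)^{1/3}\big)$. With the thresholding pilot, its price is $\lesssim L^4\big(K^{1/4}+K^{1/3}s^{-1/6}\big)$.*

We prove Theorem 1 in Appendix B.3. To see where the cube root comes from, take $K\ge s^2$ and $\varepsilon=1$, and ignore logarithms. Debiasing in $D$ directions adds variance $D$ at each corner, a price of $D/s$. The pilot errors have total energy $sK$, so an energy of $sK/D$ can remain in a single direction. This allows $m=sK/D$ objectives to share a unit bias, while their minimax error is $s/\sqrt m$. The two prices $D/s$ and $\sqrt{sK/D}/s$ balance at $D=(sK)^{1/3}$.

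### 4.2 Tightness and a lower bound

The conflict between the corners and the interior affects every coherent estimator.

**Theorem 2.** *Every $\kappa$-coherent estimator satisfies*
$$\operatorname{price}(\widehat\vartheta)\gtrsim\frac1{\kappa^2L}\Big(\frac K{s^2}\Big)^{1/3}.$$

The proof, in Appendix B.4, needs only $\Sigma_k=I$. We draw the ground truths independently and consider the set $S_j$ of objectives that use feature $j$. An estimator that is handed $S_j$ can average over it and see that feature clearly. A first stage cannot tell which objectives belong to $S_j$. It would have to preserve all candidate features in all objectives, and this ruins the corners.

Together, the two theorems answer our question.

**Corollary 1.** *With the infimum taken over all two-stage estimators,*
$$\frac{1+(K/s^2)^{1/3}}{L}\ \lesssim\ \inf_{\widehat\vartheta}\operatorname{price}(\widehat\vartheta)\ \lesssim\ L^4\big(1+(K/s^2)^{1/3}\big).$$

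### 4.3 Application to random designs

The same price appears when labels are scarce and unlabeled data determine the covariances.

**Example 2 (Random design).** For each $k$ we observe $n$ independent pairs $(X,Y)$ with $X\sim\mathcal N(0,\Sigma_k)$ and $Y\mid X\sim\mathcal N(\langle X,\beta_k\rangle,\sigma^2)$. The matrices $\gamma^{-1}I\preceq\Sigma_k\preceq\gamma I$ are known, $\|\beta_k\|_0\le s$, and $\|\beta_k\|\le1\le\sigma$. The objectives are the prediction risks, and $R_\lambda$ takes the supremum over $(\Sigma_k,\beta_k)_k$.

**Corollary 2.** *There is a constant $C=C(\gamma)$ such that, if $n\ge Cs(\sigma^2+L+\sqrt K)$, then Propositions 1 and 2, Theorems 1 and 2, and Corollary 1 hold in Example 2. Here the $z_k^{(i)}$ are the averages of $\Sigma_k^{-1}XY$ over six disjoint batches.*

The proof is in Appendix B.5. The dimension may now be much larger than $n$.

### 4.4 Necessity of an expensive first stage

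For bounded $s$, the thresholding pilot already attains the optimal price $K^{1/3}$ up to logarithms. For $K\approx s^2$ it gives $K^{1/4}$, whereas the joint pilot gives a polylogarithmic price. We now show that this gap reflects a computational barrier.

The *planted clique hypothesis* states the following for every $\alpha\in(0,1/2)$. No randomized polynomial-time test distinguishes, with vanishing error probabilities, the random graph $G(N,1/2)$ from the same graph with a clique planted on $\lfloor N^{1/2-\alpha}\rfloor$ random vertices. We allow algorithms real arithmetic and Gaussian sampling; see Ma and Wu (2015) on discretization.

**Theorem 3.** *Consider Example 1 with $s=\lceil\sqrt K\rceil$ and $n=d=\sigma^2=s^2$. Under the planted clique hypothesis, there is no $\alpha>0$ and no polynomial-time first stage whose two-stage estimator has price at most $K^{1/4-\alpha}$ for all large $K$.*

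See Appendix B.6 for the proof. In this regime each point $\vartheta_S$ can be learned near-optimally by a linear program. One model that is near-optimal at all these points can also be learned, but under the hypothesis it cannot be found efficiently.

## 5 RELATED WORK

The closest work is Wegel et al. (2025a), from which we take the model, the two-stage framework and the pointwise minimax criterion. Wegel et al. (2025b) extend the approach to Bregman losses through pseudo-labeling, again with a separate first stage. Cheng et al. (2026) develop a semi-supervised theory for diffusion models. To our knowledge, the limits of an arbitrary joint first stage have not been studied.

Our question is a multi-objective form of the *plug-in property* of Bickel and Ritov (2003), who ask when one rate-optimal estimate also serves many functionals. For symmetric properties of discrete distributions, Acharya et al. (2017) give a positive answer, and Han (2021) shows that it fails at high accuracy. Louis (1984) observed that good individual estimates can form a poor ensemble. These works do not address weighted combinations of many sparse vectors.

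Proposition 1 adapts arguments for linear functionals under sparsity (Cai and Low, 2004; Collier et al., 2017; Collier and Dalalyan, 2017). Its linear program and our joint pilot are modeled on the polyhedral estimates of Juditsky and Nemirovski (2020). The bias behind Proposition 2 is familiar from distributed regression (Lee et al., 2017) and from bias–variance lower bounds (Derumigny and Schmidt-Hieber, 2023). Steps 2 and 3 of our estimator extend the diagonal screening of Johnstone and Lu (2009) to vectors that are sparse in different bases. Theorem 3 uses the Gaussianization of Ma and Wu (2015), in the tradition of Berthet and Rigollet (2013).

## 6 CONCLUSIONS & FUTURE WORK

Reading all trade-offs off one fitted model is nearly free for up to $s^2$ sparse regression objectives. Beyond that it costs a factor $(K/s^2)^{1/3}$, however the model is fitted. A method that avoids this cost must use the weights when it processes the labels, or give up well-conditioned fitted objectives.

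Our bounds differ by logarithmic factors, which we have not optimized. The polynomial-time price is determined here only for bounded $s$ and, conditionally, for $K\approx s^2$. It also remains open how the price changes when the covariances must be learned from few unlabeled samples.

## A PRELIMINARIES

We divide all parameters and estimates by $\varepsilon$, so that $\varepsilon=1$ from now on. Note that $L\ge\log4>1$.

**Noise in the upper bounds.** We have $z_k\sim\mathcal N(\beta_k,\Sigma_k^{-1})$. For each $k$, draw independent $\zeta_1,\dots,\zeta_6\sim\mathcal N(0,6\Sigma_k^{-1})$ with average $\bar\zeta$, and set $z_k^{(i)}=z_k+\zeta_i-\bar\zeta$. The errors $\eta_k^{(i)}=z_k^{(i)}-\beta_k$ are jointly Gaussian and uncorrelated, with covariances $6\Sigma_k^{-1}$. The upper bounds use only the following consequence.

**(N)** The $\eta_k^{(i)}$ are independent and centered. For some $C_0\lesssim1$, they satisfy $\mathbb E\exp\langle u,\eta_k^{(i)}\rangle\le\exp(C_0\|u\|^2)$ whenever $\|u\|^2\le sL$.

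In particular, their covariances are at most $2C_0I$.

**Lemma A.1.** *Let $(W_a)$ be finitely many random variables, and let $\tau_a\ge1$ satisfy $\mathbb Ee^{\pm\tau_aW_a}\le e^{C_0\tau_a^2}$ and $\sum_ae^{-C'\tau_a^2}\le1$. Then the fourth moment of $\max_a|W_a|/\tau_a$ is bounded in terms of $C_0$ and $C'$.*

*Proof.* By Markov's inequality, the maximum exceeds $C_0+C'+x$ with probability at most $2\sum_ae^{-(C'+x)\tau_a^2}\le2e^{-x}$. ∎

With $\tau_a=\sqrt L$ and (N), this gives the following for any set $S$, any copy $i$, and at most $Kd$ families $(u_{a,k})_{k\in S}$ of vectors of norm $\lesssim1$:
$$\mathbb E\max_a\Big|\frac1{\sqrt{|S|}}\sum_{k\in S}\langle u_{a,k},\eta_k^{(i)}\rangle\Big|^4\lesssim L^2. \tag{1}$$
The set $S$ may depend on $a$. In particular, $\mathbb E\max_k\|\eta_k^{(i)}\|_\infty^4\lesssim L^2$.

**Lemma A.2** (Tropp, 2016, Theorem I). *Let $A_k$ be independent centered $d_1\times d_2$ random matrices. Put $v=\|\sum_k\mathbb EA_kA_k^\top\|\vee\|\sum_k\mathbb EA_k^\top A_k\|$ and $b=\mathbb E\max_k\|A_k\|^2$. Then, for a universal constant $C$,*
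$$\mathbb E\Big\|\sum_kA_k\Big\|^2\le C\big(v\log(d_1+d_2)+b\log^2(d_1+d_2)\big).$$

**Lemma A.3.** *Let $A\succeq0$, and let $\widehat A$ be symmetric with $\frac12A-\rho I\preceq\widehat A\preceq\frac32A+\rho I$. If a unit vector $x$ is orthogonal to the top $r$ eigenvectors of $\widehat A$, then $x^\top Ax\le3\operatorname{tr}(A)/r+4\rho$.*

*Proof.* Write $\mu_{r+1}$ for the $(r+1)$-th largest eigenvalue. Then
$$x^\top Ax\le2\mu_{r+1}(\widehat A)+2\rho\le3\mu_{r+1}(A)+4\rho,$$
and $\mu_{r+1}(A)\le\operatorname{tr}(A)/r$. ∎

**The model in the lower bounds.** We take $\Sigma_k=I$. The independent vectors $z_k\sim\mathcal N(\beta_k,I)$ are then sufficient, and $\vartheta_\lambda=\sum_k\lambda_k\beta_k$.

For $q\ge2$, split the first $sq$ coordinates into $s$ blocks of length $q$. The *block prior* places a $1$ at a uniform position in each block, independently, and zeros elsewhere.

**Lemma A.4.** *Let $\beta$ follow the block prior, let $z\sim\mathcal N(\beta,I)$, and put $\pi_j=\mathbb P(\beta_j=1\mid z)$ for $j\le sq$. Then $\mathbb E\pi_j=1/q$, $\mathbb E\pi_j^2\le e^4/q^2$, $\mathbb E\pi_j^4\le e^{12}/q^4$, and $\operatorname{Cov}(\pi)\preceq2e^4q^{-2}I$.*

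*Proof.* Let $\bar z$ be the average of $z$ over the block of $j$. Summing over that block and using the AM–GM inequality,
$$\pi_j=\frac{e^{z_j}}{\sum_ie^{z_i}}\le\frac{e^{z_j-\bar z}}q .$$
Given $\beta$, the exponent is Gaussian with mean and variance at most $1$. This gives the moment bounds. Different blocks are independent. Within a block the $\pi_j$ are exchangeable and sum to one, so their covariance is $\operatorname{Var}(\pi_j)\frac q{q-1}(I-\mathbf 1\mathbf 1^\top/q)$. ∎

## B DEFERRED PROOFS

### B.1 Proof of Proposition 1

**Upper bound.** Let $m=|S|$. We use the first copy and drop its superscript. The thresholding pilot satisfies $\|\widetilde\beta_k-\beta_k\|_\infty\le2\|\eta_k\|_\infty$, and hence $\|\widetilde\beta_k-\beta_k\|_1\le4s\|\eta_k\|_\infty$. Minimize $T$ over $T$ and $(b_k)_{k\in S}$, subject to
$$\|b_l-\widetilde\beta_l\|_1\le4sT,\qquad\Big\|\Sigma_l\sum_{k\in S}\Sigma_k(b_k-z_k)\Big\|_\infty\le\sqrt m\,T\qquad(l\in S).$$
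By (1), the true parameters are feasible with a value $T_0$ such that $\mathbb ET_0^2\lesssim L$. For a solution $b$, put $h=\sum_{k\in S}\Sigma_k(b_k-\beta_k)$. Then
$$\|h\|^2=\sum_{l\in S}\langle b_l-\beta_l,\Sigma_lh\rangle\le m\cdot8sT_0\cdot2\sqrt m\,T_0 .$$
Plugging $b$ into the formula for $\vartheta_S$ gives squared error at most $\gamma^2\|h\|^2/m^2$. Its expectation is $\lesssim sL/\sqrt m$.

**Lower bound.** Assume the weights are sorted, and let $a=1/10$. We show that $\mathfrak M_\lambda\gtrsim sm^{3/2}\lambda_m^2$ for each $m$.

For $m<400$, draw $\beta_1$ uniformly from $\{\pm a\}^s\times\{0\}^{d-s}$ and set the other ground truths to zero. Each sign is misjudged with probability at least $1/4$. So $\mathfrak M_\lambda\gtrsim s\lambda_1^2$, which suffices.

For $m\ge400$, let $q=\lceil\sqrt m\rceil$ and draw uniform signs $\omega_1,\dots,\omega_{sq}$. For $k\le m$, let $\beta_k$ be an independent draw from the block prior, multiplied entrywise by $\omega$. For $k>m$, let $\beta_k=0$.

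Fix $j$ and all signs other than $\omega_j$. The two laws of the data differ only in the block of $j$ in the first $m$ objectives. Each such block has density $f_\pm=f_0+\psi(\pm z_j)/q$ with respect to the standard Gaussian. Here $\psi(x)=e^{ax-a^2/2}$, and $f_0=q^{-1}\sum_{i\ne j}\psi(\omega_iz_i)$ with the sum taken over the block. Under the standard Gaussian, $f_0$ is independent of $z_j$, and Jensen's inequality gives $\mathbb E[1/f_0]\le2e^{a^2}$. Therefore
$$\mathbb E\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\mathbb E\frac{(f_+-f_-)^2}{4f_0}\le\frac{2e^{a^2}\sinh(a^2)}{q^2}\le\frac1{16m}.$$
Squared Hellinger distance is subadditive over products, so the two laws are within total variation $1/4$. Thus any estimator has $\omega_j(\widehat\vartheta_\lambda)_j\le0$ with probability at least $3/8$.

The number of objectives using coordinate $j$ is binomial with mean $m/q\ge16$. By Chebyshev's inequality, it is at least $m/(2q)$ with probability at least $3/4$. So with probability at least $1/8$, the error in coordinate $j$ is at least $a\lambda_mm/(2q)$. Summing over the $sq$ coordinates proves the claim. ∎

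### B.2 Proof of Proposition 2

Let $\mathcal P\ge1$ be the price. Draw one $\beta$ from the block prior with $q=\lceil\sqrt K\rceil$, and set $\beta_k=\beta$ for all $k$. Proposition 1 at the corners gives $\mathbb E\|\widehat\beta_k\|^2\lesssim\mathcal PsL$. Since the first stage is separate, Cauchy–Schwarz and Lemma A.4 give
$$\mathbb E\langle\widehat\beta_k,\beta\rangle=\mathbb E\big\langle\widehat\beta_k,\mathbb E[\beta\mid z_k]\big\rangle\lesssim s\sqrt{\mathcal PL/q}.$$
So either $\mathcal P\gtrsim q/L$, or the left side is at most $s/2$ for all $k$. In the second case $\mathbb E\langle\beta-\widehat\vartheta_{[K]},\beta\rangle\ge s/2$. As $\|\beta\|^2=s$, this gives $R_{[K]}\ge s/4$, and Proposition 1 again yields $\mathcal P\gtrsim\sqrt K/L$.

For thresholding, $R_\lambda\le\gamma^4\sup\mathbb E\max_k\|\widetilde\beta_k-\beta_k\|^2\lesssim sL$. Moreover,
$$1=\sum_m\lambda_{(m)}\le w(\lambda)\sum_{m\le K}m^{-3/4}\le4K^{1/4}w(\lambda).$$
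Hence $\mathfrak M_\lambda\gtrsim s/\sqrt K$, and the price is $\lesssim L\sqrt K$. ∎

### B.3 Proof of Theorem 1

We bound the pilot error over subsets, then the part of it that survives debiasing, and finally pass to general weights.

**Step 1: the pilot.** Let $\delta_k=\beta_k-\widetilde\beta_k$ and $v_k=\Sigma_k\delta_k$. Let $Z=1+\|\delta\|_*$, where $\|\cdot\|_*$ is the norm defining the pilot. By minimality, $\|\delta\|_*\le2\|\eta^{(1)}\|_*$.

We claim that $\mathbb EZ^2\lesssim1$. For $\|\cdot\|_{\rm sep}$ this follows from (1). For the second term of $\|\cdot\|_{\rm joint}$, replace each unit sphere in $\mathcal U_m$ by a $1/2$-net, at the cost of a factor $2$. The number of resulting pairs $(S,u)$ with $|S|=m$ is at most $K^m(5Kd)^{4s\sqrt m}\le e^{12t_m^2}$. Apply Lemma A.1 with
$$W_{S,u}=\frac1{2\gamma\sqrt m}\Big\langle u,\sum_{k\in S}\Sigma_k\eta_k^{(1)}\Big\rangle,\qquad\tau_{S,u}=t_m,\qquad C'=13 .$$
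Condition (N) applies because $t_m^2/(4m)\le sL$. This proves the claim.

Both pilots satisfy
$$\|\delta_k\|_0\le2s,\qquad\|\delta_k\|_\infty\le Z\sqrt L,\qquad\|v_k\|^2\lesssim Z^2sL. \tag{2}$$
Let $\bar v_S$ be the average of the $v_k$ over a set $S$ of size $m$. We use Maurey's sampling argument (Pisier, 1981). The average of $\lceil\sqrt m\rceil$ independent uniform draws from $(v_k)_{k\in S}$ has mean squared distance at most $\max_k\|v_k\|^2/\sqrt m$ from $\bar v_S$. So $\bar v_S$ lies within this squared distance of a subspace $F$ spanned by at most $2s\lceil\sqrt m\rceil$ columns of $[\Sigma_1,\dots,\Sigma_K]$. For the joint pilot, the projection of $\bar v_S$ onto $F$ has norm at most $Zt_m/\sqrt m$. Consequently,
$$\mathbb E\|\bar v_S\|^2\lesssim\begin{cases}L(s/\sqrt m+1)&\text{for the joint pilot},\\ Ls&\text{for the thresholding pilot}.\end{cases} \tag{3}$$

**Step 2: screening.** Put $r=sD\le d$ and $\theta=\max\{(sK)^{2/3},s\sqrt K\}$. The choice of $D$ gives
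$$sK/D+s\sqrt K+r+\sqrt{Kr}\lesssim\theta,\qquad D\lesssim\sqrt\theta. \tag{4}$$
Condition on the first copy. Then $\widehat Q$ has mean $Q=\sum_k\Sigma_k\operatorname{diag}(\delta_k\odot\delta_k)\Sigma_k$. By Cauchy–Schwarz on the support, $\delta_k\delta_k^\top\preceq2s\operatorname{diag}(\delta_k\odot\delta_k)$. With (2), this gives
$$VV^\top\preceq2sQ,\qquad\operatorname{tr}Q\lesssim Z^2sKL .$$
The difference $\widehat Q-Q$ is the sum of the independent centered matrices $A_k=\Sigma_kH_k\Sigma_k$, where
$$H_k=\operatorname{diag}\big(\delta_k\odot(\eta_k^{(2)}+\eta_k^{(3)})+\eta_k^{(2)}\odot\eta_k^{(3)}\big).$$
We have $\|\mathbb EA_k^2\|\le\gamma^4\|\mathbb EH_k^2\|\lesssim Z^2L$, and $\mathbb E\max_k\|A_k\|^2\lesssim Z^2L^2$ by (1). Lemma A.2 gives $\mathbb E\|\widehat Q-Q\|\lesssim ZL^2\sqrt K$. Apply Lemma A.3 with $\rho=\|\widehat Q-Q\|$, and average over the first copy:
$$\mathbb E\|(I-\Pi)V\|^2\lesssim s\Big(\frac{sKL}r+L^2\sqrt K\Big)\lesssim L^2\theta. \tag{5}$$

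**Step 3: principal directions.** Condition on the first three copies, and identify the range of $\Pi$ with $\mathbb R^r$. Let $W=\Pi V$. For $i=4,5$, let $E_i$ have the independent columns $e_k^{(i)}=\Pi\Sigma_k\eta_k^{(i)}$. Their covariances are $\lesssim I_r$. Applying (1) to their coordinates gives $\mathbb E\max_k\|e_k^{(i)}\|^4\lesssim r^2L^2$.

Let the orthonormal columns of $U$ span the row space of $W$. For a unit vector $x$,
$$x^\top\widehat\Gamma x=\big\langle(W+E_4)^\top x,(W+E_5)^\top x\big\rangle,\qquad|\langle W^\top x,E_i^\top x\rangle|\le\tfrac14\|W^\top x\|^2+\|E_iU\|^2 .$$
So Lemma A.3 applies to $A=WW^\top$ and $\widehat A=\widehat\Gamma$, with
$$\rho=\|E_4U\|^2+\|E_5U\|^2+\|E_4E_5^\top\| .$$
The rows $u_k$ of $U$ satisfy $\|u_k\|\le1$, $\sum_k\|u_k\|^2\le r$ and $\sum_ku_ku_k^\top=I$. Thus the sum $E_iU=\sum_ke_k^{(i)}u_k^\top$ has parameters $v\lesssim r$ and $b\lesssim rL$ in Lemma A.2. The sum $E_4E_5^\top=\sum_ke_k^{(4)}e_k^{(5)\top}$ has $v\lesssim Kr$ and $b\lesssim r^2L^2$. Therefore $\mathbb E\rho\lesssim L^3(r+\sqrt{Kr})$.

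Since $\operatorname{tr}(WW^\top)\lesssim Z^2sKL$, Lemma A.3 and (4) give $\mathbb E\|(\Pi-P)V\|^2\lesssim L^3\theta$. Together with (5),
$$\mathbb E\|(I-P)V\|^2\lesssim L^3\theta. \tag{6}$$

**Step 4: uniform weights on a subset.** Let $h_k=\Sigma_k(\widehat\beta_k-\beta_k)$. By construction,
$$h_k=-(I-P)v_k+P\Sigma_k\eta_k^{(6)} .$$
The two terms are orthogonal, and the sixth copy is independent of $P$. For $|S|=m$, (6) gives
$$\mathbb E\Big\|\frac1m\sum_{k\in S}h_k\Big\|^2\lesssim\min\Big\{\mathbb E\|\bar v_S\|^2,\ \frac{L^3\theta}m\Big\}+\frac Dm .$$
Now use (3), (4) and $\min\{x,y\}\le\sqrt{xy}$. We obtain $\mathbb E\|\sum_{k\in S}h_k\|^2\le A\,m^{3/2}$ for all $S$, where
$$A\lesssim\begin{cases}L^2(s+\sqrt\theta)\lesssim L^2\big(s+(sK)^{1/3}\big)&\text{for the joint pilot},\\ L^2\sqrt{s\theta}\le L^2s\big(K^{1/4}+K^{1/3}s^{-1/6}\big)&\text{for the thresholding pilot}.\end{cases}$$
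The first line uses that $\theta=(sK)^{2/3}$ if $K\ge s^2$, and $\theta\le s^2$ otherwise.

**Step 5: general weights.** Write $\lambda=\sum_m(\lambda_{(m)}-\lambda_{(m+1)})\mathbf 1_{S_m}$, where $S_m$ indexes the $m$ largest weights and $\lambda_{(K+1)}=0$. Minkowski's inequality and summation by parts give
$$\Big(\mathbb E\Big\|\sum_k\lambda_kh_k\Big\|^2\Big)^{1/2}\le\sqrt A\sum_m\lambda_{(m)}\big(m^{3/4}-(m-1)^{3/4}\big)\le\sqrt A\,(1+\log K)\,w(\lambda),$$
because $m^{3/4}-(m-1)^{3/4}\le m^{-1/4}$. Finally, $\widehat\vartheta_\lambda-\vartheta_\lambda=\Sigma_\lambda^{-1}\sum_k\lambda_kh_k$, so $R_\lambda\lesssim L^2A\,w(\lambda)^2$. Dividing by the lower bound of Proposition 1 gives both prices. ∎

### B.4 Proof of Theorem 2

Let $\mathcal P\ge1$ be the price. We may assume that $\mathcal P<\infty$ and $K\ge s^2$. By Proposition 1, there is a number $A$ with $s\le A\lesssim\mathcal PsL$ such that
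$$\mathbb E\|\widehat\vartheta_S-\vartheta_S\|^2\le A/\sqrt{|S|}\qquad\text{for all fixed }S\text{ and all fixed ground truths.} \tag{7}$$
We show that $A>c_1(sK)^{1/3}/\kappa^2$ for a universal constant $c_1>0$. Suppose this fails.

**The prior.** Let $C_1\ge2$ be a large universal constant, and let $c_1\le1/(2C_1)$ be small. Put
$$q=\lceil C_1\kappa^2A/s\rceil,\qquad p=sq,\qquad m=K/q .$$
Then
$$C_1\kappa^2A\le p\le(sK)^{1/3}\le\sqrt K,\qquad m\ge(sK)^{2/3}\ge p,\qquad A\le c_1\sqrt m. \tag{8}$$
Draw $\beta_1,\dots,\beta_K$ independently from the block prior, and let $\vartheta_0=\mathbb E\beta_1$. Independently, draw $j$ uniformly from $[p]$. Let $S_j=\{k:\beta_{kj}=1\}$.

Put $g_k=\nabla\widehat{\mathcal L}_k(\vartheta_0)$, and let $\bar g_S$ be the average over $S$. The gradient of the averaged surrogate vanishes at $\widehat\vartheta_S$. Strong convexity and smoothness therefore give
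$$\|\widehat\vartheta_S-\vartheta_0\|\le\|\bar g_S\|\le\kappa\|\widehat\vartheta_S-\vartheta_0\|. \tag{9}$$
We derive contradictory bounds on the probability of the event
$$\mathcal E=\Big\{\Big\|\sum_{k\in S_j}g_k\Big\|\ge m/8\Big\}.$$

**Accuracy at $S_j$ makes $\mathcal E$ likely.** The size $|S_j|$ is binomial with mean $m$. So $|S_j|\ge m/2$ except with probability $4/m\le4c_1^2$. Given $j$ and the ground truths, the set $S_j$ is fixed and (7) applies. When $|S_j|\ge m/2$, it shows that $\|\widehat\vartheta_{S_j}-\vartheta_{S_j}\|\le1/4$ except with probability $16A/\sqrt{m/2}\le23c_1$.

Coordinate $j$ of $\vartheta_{S_j}-\vartheta_0$ equals $1-1/q\ge1/2$. Outside the two exceptional events, (9) thus gives $\|\bar g_{S_j}\|\ge1/4$, and $\mathcal E$ holds. For small $c_1$ we conclude that $\mathbb P(\mathcal E)\ge1/2$.

**Accuracy at the corners and the center makes $\mathcal E$ unlikely.** We have $\|\beta_k-\vartheta_0\|^2\le s$ and $\mathbb E\|\vartheta_{[K]}-\vartheta_0\|^2\le s/K$. By (7) and (9),
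$$\mathbb E\|g_k\|^2\le4\kappa^2A,\qquad\mathbb E\|\bar g_{[K]}\|^2\le4\kappa^2A/\sqrt K .$$
Let $\pi_{ki}=\mathbb P(\beta_{ki}=1\mid z_k)$, and let $M$ be the $K\times p$ matrix with entries $\pi_{ki}-1/q$. Its rows $M_k$ are independent and centered. Lemma A.4 and $p^2\le K$ give
$$\|\mathbb EM^\top M\|\le\frac{2e^4K}{q^2},\qquad\mathbb E\|M^\top M-\mathbb EM^\top M\|_F^2\le K\,\mathbb E\|M_1\|^4\le\frac{(e^{12}+1)K^2}{q^4}.$$
By Markov's inequality, there is a universal constant $C_2$ such that, with probability at least $7/10$,
$$\sum_k\|g_k\|^2\le40\kappa^2AK,\qquad\|\bar g_{[K]}\|^2\le\frac{40\kappa^2A}{\sqrt K},\qquad\|M\|^2\le\frac{C_2K}{q^2}. \tag{10}$$
Let $\mathcal F$ be generated by the data and the estimator's randomness. It determines the $g_k$ and the event (10). Given $\mathcal F$ and $j=i$, the indicators of $k\in S_j$ are independent with means $\pi_{ki}$. Also, $\sum_i\pi_{ki}=s$. On the event (10), it follows that
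$$\begin{aligned}
\mathbb E\Big[\Big\|\sum_{k\in S_j}g_k\Big\|^2\,\Big|\,\mathcal F\Big]&\le\frac1p\sum_{i\le p}\Big(\Big\|\sum_k\pi_{ki}g_k\Big\|^2+\sum_k\pi_{ki}\|g_k\|^2\Big)\\
&\le2m^2\|\bar g_{[K]}\|^2+\Big(\frac{2\|M\|^2}p+\frac1q\Big)\sum_k\|g_k\|^2\\
&\le40\kappa^2A\,m^2\Big(\frac2{\sqrt K}+\frac{2C_2}p+\frac1m\Big)\\
&\le\frac{40(3+2C_2)}{C_1}\,m^2 .
\end{aligned}$$
The last step uses (8). Choose $C_1$ so large that the right side is at most $m^2/640$. Then $\mathbb P(\mathcal E\mid\mathcal F)\le1/10$ on (10), so $\mathbb P(\mathcal E)\le4/10$. This is a contradiction.

Hence $\mathcal PsL\gtrsim(sK)^{1/3}/\kappa^2$, as claimed. ∎

### B.5 Proof of Corollary 2

In this proof we return to the original units.

**Upper bounds.** It suffices to verify (N) for $\eta_k^{(i)}/\varepsilon$, with batches of size $n'=\lfloor n/6\rfloor$. The variable $\langle u,\Sigma_k^{-1}X\rangle Y$ has mean $\langle u,\beta_k\rangle$. It is a product of centered Gaussians with variances at most $\gamma\|u\|^2$ and $(\gamma+1)\sigma^2$. It is therefore sub-exponential: its centered moment generating function is at most $\exp(Ct^2\sigma^2\|u\|^2)$ for $|t|\sigma\|u\|\le c$ (Vershynin, 2018, Section 2.7).

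Take $t=1/(n'\varepsilon)$ and multiply over the batch. This gives the bound in (N) for $\|u\|\le c'\sqrt n$. That range contains $\|u\|^2\le sL$ by the assumption on $n$.

**Lower bounds.** The priors in Appendices B.1, B.2 and B.4 use only the first $d_0=s\lceil\sqrt K\rceil\le n$ coordinates, with entries bounded by the noise level. Run them at noise level $\varepsilon/3$. Then $\|\beta_k\|\le1$, because $n\ge s\sigma^2$.

We simulate Example 2 with $\Sigma_k=I$ from observations $z_k\sim\mathcal N(\beta_k,\varepsilon^2I/9)$. Let $X_k$ be independent standard Gaussian matrices, let $X_k'$ be their first $d_0$ columns, and let $z_k'$ be the first $d_0$ coordinates of $z_k$. We have $\mathbb P(\|X_k'\|>\sqrt n+\sqrt{d_0}+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001). So the event $\mathcal G=\{\max_k\|X_k'\|\le3\sqrt n\}$ has probability at least $1-Ke^{-n/2}\ge1/2$.

Draw the designs conditionally on $\mathcal G$, and set
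$$y^k=X_k'z_k'+\zeta_k,\qquad\zeta_k\sim\mathcal N\big(0,\ \sigma^2I-\varepsilon^2X_k'X_k'^\top/9\big).$$
These data have the law of Example 2 conditioned on $\mathcal G$. Any estimator for Example 2 thus yields an estimator from $(z_k)$ with at most twice the risk. The simulation preserves separateness and coherence, so all three lower bounds carry over with different constants. ∎

### B.6 Proof of Theorem 3

Suppose such a first stage exists. We may assume $\alpha\le1/4$. We build a test for cliques of size $h=\lfloor N^{1/2-\alpha/4}\rfloor$.

**The reduction.** Let $K=\lfloor N/2\rfloor$, and take the adjacency matrix between two fixed disjoint sets of $K$ vertices. Under the null hypothesis its entries are independent fair bits. Under the alternative, the entries in a block $S\times J$ are set to one, and $|S|,|J|\in[h/3,h]$ with probability $1-o(1)$.

Let $T=3\sqrt{\log K}$ and $b=1/(2T)$, and let $\phi$ be the standard Gaussian density. Let $f_1$ be the density of $\mathcal N(b,1)$ conditioned on $(-\infty,T]$. For large $K$ we have $f_1\le2\phi$, so $f_0=2\phi-f_1$ is also a density. Replace each bit $i$ by an independent draw from $f_i$, using rejection sampling.

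Fair bits become exactly standard Gaussian. The planted entries are jointly within total variation $h^2\,\mathbb P(\mathcal N(b,1)>T)=o(1)$ of independent $\mathcal N(b,1)$ variables. Append standard Gaussian columns to obtain a $K\times d$ matrix $Y$. With an independent standard Gaussian matrix $G$, put
$$Y_1=(Y+G)/\sqrt2,\qquad Y_2=(Y-G)/\sqrt2,\qquad a=b/\sqrt2 .$$
Up to total variation $o(1)$, and given $S$ and $J$, the matrices $Y_1,Y_2$ are independent observations of a matrix $B$ in standard Gaussian noise. Here $B=0$ under the null and $B=a\mathbf 1_S\mathbf 1_J^\top$ under the alternative. The rows of $B$ are $s$-sparse for large $K$.

Run the first stage with $X_k=\sqrt nI$ and with $y^k$ equal to $\sqrt n$ times row $k$ of $Y_1$. Let $\widehat B$ have rows $\widehat\beta_k$. Declare that there is a clique if $\langle\widehat B,Y_2\rangle\ge a^2h^2/18$.

**Analysis.** The threshold is $K^{1-\alpha/2-o(1)}$. Under either hypothesis, the price bound at the corners and Proposition 1 give
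$$\mathbb E\langle\widehat B,Y_2-B\rangle^2=\mathbb E\|\widehat B\|_F^2\lesssim\|B\|_F^2+K\cdot K^{1/4-\alpha}sL\le K^{7/4-\alpha+o(1)} .$$
So $\langle\widehat B,Y_2-B\rangle$ is negligible compared with the threshold, in probability. This settles the null hypothesis.

Under the alternative, condition on $S$ and $J$ with sizes in $[h/3,h]$. Then $\|B\|_F^2\ge a^2h^2/9$, and
$$\langle\widehat B-B,B\rangle=a|S|\,\langle\widehat\vartheta_S-\vartheta_S,\mathbf 1_J\rangle .$$
The price bound at $S$ gives
$$\mathbb E\frac{\langle\widehat B-B,B\rangle^2}{\|B\|_F^4}\le\frac{\mathbb E\|\widehat\vartheta_S-\vartheta_S\|^2}{a^2|J|}\lesssim\frac{K^{1/4-\alpha}sL}{a^2h^{3/2}}=K^{-5\alpha/8+o(1)} .$$
Hence $\langle\widehat B,Y_2\rangle/\|B\|_F^2\to1$ in probability, and the test detects the clique. Both error probabilities vanish, which contradicts the planted clique hypothesis. ∎
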